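# A Boundedness Criterion for Implementing Persistent Constraints without Rule Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operational semantics $\omega_!$ of Constraint Handling Rules, which is based on persistent constraints, is implemented by a translation into CHR with rule priorities. We ask when the priorities can be dispensed with. An encoding into the token-based semantics $\omega_t$ is *faithful* if it translates goals constraint by constraint, terminates for every multiset goal and every execution order, and always returns the $\omega_!$ answer, free of auxiliary constraints and of duplicate persistent constraints. We prove that a Datalog program, written with propagation rules, has a faithful encoding only if it is bounded. In particular, the transitive hull has none. The converse holds for programs whose persistent answer does not depend on multiplicities in the goal, so the existence of a faithful encoding is undecidable.

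**Keywords:** Constraint Handling Rules, Persistent Constraints, Rule Priorities, Termination, Datalog Boundedness

## 1 Introduction

Constraint Handling Rules (CHR) (Frühwirth 2009) rewrites multisets of constraints and leaves the order of rule applications open. A program that is correct for every order can be run concurrently, or on a goal that arrives piecemeal. The existing means of making programs terminate differ in how much of this freedom they give up.

The token store of Abdennadher (1997), which underlies the semantics $\omega_t$, imposes no order. It keeps a propagation rule from firing twice on the same constraints. However, a constraint can still be derived again, and every new copy enables new firings. The refined semantics $\omega_r$ (Duck et al. 2004) and the priority semantics $\omega_p$ (De Koninck et al. 2007) do restrict the order. They allow the programmer to delete a duplicate before it has any effect.

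The semantics $\omega_!$ of Betz et al. (2010) collects propagated constraints in a set of *persistent constraints* and forbids steps that leave the state unchanged. It thus disposes of duplicates without ordering the rules. Yet its implementation is a transformation into $\omega_p$, as is that of the related semantics of Haemmerlé (2011). The control that the semantics avoids returns in its implementation.

In this work, we ask whether this is unavoidable. The known separation of CHR with priorities from CHR without them (Gabbrielli et al. 2013) concerns answers, and for the Datalog programs considered here the right answers are easy to obtain without priorities. The difficulty is to guarantee termination as well.

We call an encoding into $\omega_t$ *faithful* if it translates goals constraint by constraint, terminates on all multiset goals, and ends in exactly the duplicate-free $\omega_!$ answer. During execution it may use arbitrary auxiliary constraints, function symbols and built-ins. We show that a Datalog program has a faithful encoding only if it is *bounded*, that is, only if its recursion is superfluous. For programs that ignore multiplicities in the goal, this condition is also sufficient.

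The requirements are tight. Every Datalog program can be encoded if we allow two priority levels, or give up the termination guarantee, or tolerate leftover auxiliary constraints.

**Example 1.1.** The running example of Betz et al. (2010) is the transitive hull:
$$e(X,Y),\ e(Y,Z)\ \Longrightarrow\ e(X,Z).$$
It terminates in $\omega_!$ and diverges on cyclic graphs in $\omega_t$. Adding the rule $e(X,Y)\setminus e(X,Y)\Leftrightarrow\top$ does not help, because $\omega_t$ may postpone that rule forever. We show that no reformulation helps: this program has no faithful encoding.

The paper is laid out as follows. Sect. 2 recalls CHR and the semantics $\omega_!$ and $\omega_t$. Sect. 3 defines faithful encodings and shows that they require boundedness. Sect. 4 gives the matching transformations. Sect. 5 discusses answers with duplicates and related work, and Sect. 6 concludes. All proofs are given in Appendix A.

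## 2 Preliminaries

We treat multisets as vectors of multiplicities, with sum $+$ and order $\le$, and sets as vectors with entries 0 and 1.

### 2.1 The Syntax of CHR

A CHR program is a finite set of rules $H_1\setminus H_2\Leftrightarrow C\mid B$. The kept head $H_1$ and the removed head $H_2$ are multisets of user-defined constraints, not both empty. The guard $C$ consists of built-in constraints, and the body $B$ may contain constraints of both kinds. Built-ins are interpreted in an arbitrary satisfaction-complete theory $\mathcal{CT}$. A rule with $H_2=\emptyset$ is a *propagation rule*, written $H_1\Rightarrow C\mid B$.

We fix an infinite set $\mathbb D$ of *values*, no two of which are provably equal. The values may be constants or global variables. An *atom* is a user-defined constraint of the source program whose arguments are values. Some predicates, possibly all, are designated as *input predicates*. A *goal* is a finite multiset of input atoms.

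**Definition 2.1 (Datalog Program).** A *Datalog program* $\mathcal P$ consists of propagation rules without built-ins, in which all arguments are variables and every body variable occurs in the head. For a finite set $S$ of input atoms, $\Pi(S)$ is the least set that contains the body of every rule instance whose head atoms all lie in $S\cup\Pi(S)$.

Let $h\ge1$ bound the head sizes of $\mathcal P$, and let $r\ge1$ bound its arities. By induction on derivations, every map $\rho$ on values satisfies
$$\rho(S)\subseteq S'\quad\text{implies}\quad\rho(\Pi(S))\subseteq\Pi(S').\tag{1}$$

**Definition 2.2 (Boundedness).** $\mathcal P$ is *bounded* if there is a number $b$ such that, for every $S$, each atom of $\Pi(S)$ lies in $\Pi(U)$ for some $U\subseteq S$ with $|U|\le b$.

This is the usual notion of bounded recursion depth. A derivation tree of height $n$ has at most $h^n$ leaves. Conversely, $b$ atoms contain at most $rb$ values, and evaluation over these takes a bounded number of rounds.

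### 2.2 Operational Semantics with Persistent Constraints $\omega_!$

We need $\omega_!$ only for programs without built-ins, where it takes the following form.

**Definition 2.3 ($\omega_!$ Transitions).** A state $\langle L;P\rangle$ consists of a multiset $L$ of *linear* atoms and a set $P$ of *persistent* atoms. A rule instance matches if each head atom is assigned either a member of $P$ or a copy of its own in $L$.

- **ApplyLinear.** If some removed head atom is matched in $L$, the copies in $L$ matched by the removed head are deleted and the body is added to $L$.
- **ApplyPersistent.** Otherwise the body is added to $P$.

A transition must change the state. Execution of a goal $G$ starts in $\langle G;\emptyset\rangle$.

Following Betz et al. (2010), $l(a)$ and $p(a)$ denote the atom $a$ with an additional first argument $l$ or $p$. We call these tagged atoms *facts*. Every source program in this paper has, for each goal $G$, a unique final state $\langle L;P\rangle$. Its *answer* is
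$$F(G)=l(L)+p(P).$$
For a Datalog program, $L=G$, and $P$ is the least set that no transition can enlarge.

Multiplicities can matter, since one linear atom cannot match two heads. For a finite set $U$ of input atoms, a goal is *$U$-full* if it contains only atoms of $U$, each at least $h$ times. For a Datalog program and a $U$-full goal $G$, we have
$$F(G)=l(G)+p(\Pi(U)).\tag{2}$$

### 2.3 Token-based Operational Semantics $\omega_t$

**Definition 2.4 ($\omega_t$ Transitions).** A state consists of a multiset of *pending* constraints, a *store* of user-defined constraints with unique identifiers, a built-in store, and a set of *tokens*.

- **Solve** moves a pending built-in constraint to the built-in store.
- **Introduce** moves a pending user-defined constraint to the store and gives it a new identifier.
- **Apply** matches the heads of a rule with distinct stored constraints such that the guard is entailed. It deletes the removed head and makes the instantiated body pending, with fresh local variables. For a propagation rule, it records the token consisting of the rule and the sequence of matched identifiers. This token must not have been recorded before.

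A state is *final* if its built-in store is unsatisfiable or no transition applies.

In $\omega_p$, Apply additionally requires that nothing is pending and that no rule of higher priority is applicable.

As usual, we identify states up to renaming of identifiers and local variables, substitution of entailed equalities, and equivalence of built-in stores after projecting out strictly local variables (cf. Raiser et al. 2009). We also discard tokens that mention deleted constraints.

We rely on the standard monotonicity of CHR (Abdennadher et al. 1999), which for $\omega_t$ is immediate from Definition 2.4. Extend a state $\sigma$ by pending or stored constraints that share no local variables with it, and by tokens that each mention an added constraint. Then every derivation from $\sigma$ can be *replayed* in the extended state, leaving the additions untouched. This property fails in $\omega_p$.

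## 3 Encodings without Priorities

In this section, we show that an unbounded Datalog program has no faithful encoding. The argument rests on three ideas:

1. A scheduler may confine execution to a small part of the goal, which we call a *window*. Since a faithful encoding leaves nothing behind, it must be able to use up the window's propagation steps and duplicates within the window.
2. After this has been done for all small windows, atoms with long derivations are still missing. The encoding must produce them from the remaining propagation steps. Each of these involves an atom of a kind that can have long derivations.
3. Every newly produced atom enables new propagation steps. Symmetric copies of the computation in the second item can therefore supply one another forever.

### 3.1 Definition

An *encoding* consists of a CHR program $\mathcal Q$ and, for each input atom $x$, a multiset $[\![x]\!]$ of constraints with no variables beyond those of $x$. We put $[\![G]\!]=\sum_{x\in G}[\![x]\!]$. We write $G\leadsto\sigma$ if $\mathcal Q$ reaches $\sigma$ in $\omega_t$ from the initial state in which $[\![G]\!]$ is pending.

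**Definition 3.1 (Faithful Encoding).** An encoding of $\mathcal P$ is *faithful* if the following conditions hold for every goal $G$:

- **(T)** There is no infinite derivation from $[\![G]\!]$.
- **(A)** Every final state reached from $[\![G]\!]$ has built-in store $\top$ and store $F(G)$.

Let $k\ge2$ bound the number of head constraints in the rules of $\mathcal Q$. To turn unused tokens into objects that can be counted, we fire propagation rules early and leave their bodies pending.

**Definition 3.2 (Packets and Configurations).** Let $V$ be a multiset of facts with $2\le|V|\le k$, and give its members identifiers. The *packet* $\operatorname{pk}(V)$ consists of the bodies of all propagation steps of $\mathcal Q$ whose heads match exactly these facts, in any order. We say that the packet *involves* the members of $V$. Packets are labelled by $V$, and we count them even if they are empty.

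For a multiset $A$ of facts and a multiset $X$ of packets, the *configuration* $[A;X]$ is the following state. Its store is $A$, its built-in store is $\top$, the tokens of all propagation steps that match in $A$ are recorded, and the packets in $X$ are pending, with their local variables renamed apart.

### 3.2 Necessity of Boundedness

The first lemma expresses monotonicity in terms of configurations.

**Lemma 1 (Frame, Merge and Completion).**

(a) If $[A;X]\rightarrowtail^*[A';X']$, then for all multisets $C$ of facts and $Y$ of packets,
$$[A+C;\,X+Y]\rightarrowtail^*[A'+C;\,X'+Y+Z].$$
Here $Z$ has one packet for each set of at most $k$ identified facts of $A'+C$ that contains both a fact of $C$ and a fact introduced during the derivation.

(b) If $G_i\leadsto[A_i;X_i]$ for $i=1,2$, then
$$G_1+G_2\leadsto[A_1+A_2;\,X_1+X_2+\operatorname{cross}(A_1,A_2)].$$
Here $\operatorname{cross}(A_1,A_2)$ has one packet for each set of at most $k$ identified facts that meets both $A_1$ and $A_2$.

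(c) If the encoding is faithful and $G\leadsto\sigma$, then $\sigma\rightarrowtail^*[F(G);\emptyset]$.

For the rest of this section, $\mathcal P$ is a Datalog program. A fact is *over* a set $U$ of input atoms if it belongs to $l(U)\cup p(\Pi(U))$. A packet is over $U$ if all facts it involves are. A multiset of atoms is a *$U$-combination* if it is an integer linear combination of the sets $\Pi(U')$ with $U'\subseteq U$. Negative coefficients are allowed.

The next lemma makes the first idea precise. However a faithful encoding is programmed, a single packet can be spent without changing the contents of the store.

**Lemma 2 (Disposal).** Assume a faithful encoding of $\mathcal P$. Let $\operatorname{pk}(V)$ be a packet over $U$, and let $d$ be a $U$-combination. For all $U$-full goals $G$ with sufficiently large multiplicities,
$$[F(G);\operatorname{pk}(V)]\rightarrowtail^*[F(G);\emptyset]\qquad\text{and}\qquad[F(G)+p(d);\emptyset]\rightarrowtail^*[F(G);\emptyset].$$

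We now apply disposal in many windows. The following definition records which duplicates each window is to remove. It depends only on $\mathcal P$.

**Definition 3.3 (Window System).** A *window system* consists of a finite set $S$ of input atoms, a family $\mathcal W$ of subsets with union $S$, called *windows*, and a $U$-combination $d_U$ for each window $U$. We require that
$$R=\sum_{U\in\mathcal W}\bigl(\Pi(U)-d_U\bigr)$$
satisfies $R\ge\Pi(U)$ for every window $U$. The *gain* of the system is the integer vector $\Delta=\Pi(S)-R$.

**Lemma 3 (Windows).** Assume a faithful encoding of $\mathcal P$. For every window system there are an $S$-full goal $G$ and a derivation
$$[\,l(G)+p(R);\,X\,]\rightarrowtail^*[\,l(G)+p(\Pi(S));\,\emptyset\,]$$
in which every packet of $X$ is over $S$, and none is over a window.

The third idea is the following criterion for non-termination, which applies to any encoding.

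**Lemma 4 (Pumping).** Let $\Gamma$ be a finite set of facts, and suppose that some goal reaches a configuration whose store contains $\Gamma$. Let $\emptyset\ne H\subseteq\Gamma$. Suppose that finitely many derivations $[A_i;X_i]\rightarrowtail^*[A_i';\emptyset]$ satisfy the following conditions:

1. The stores $A_i$ and the packets in $X_i$ use only facts of $\Gamma$.
2. Every packet in $X_i$ involves a fact of $H$.
3. $\sum_iA_i'\ge\sum_iA_i+H$.

Then some goal has an infinite derivation.

**Example 3.1 (Transitive Hull).** For the program of Example 1.1, let $S$ be the path of $k+1$ edges through distinct values $v_0,\dots,v_{k+1}$. Take all proper subsets of $S$ as windows. Let $U_{i,j}$ be the subpath from $v_i$ to $v_j$. For $j-i\ge2$,
$$\{e(v_i,v_j)\}=\Pi(U_{i,j})-\Pi(U_{i+1,j})-\Pi(U_{i,j-1})+\Pi(U_{i+1,j-1}).$$
Hence every subset of $\Pi(U)$ is a $U$-combination, and we can choose the $d_U$ so that $R$ has no duplicates. The gain is then the single atom $e(v_0,v_{k+1})$.

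A packet of linear facts involves at most $k$ edges, so it is over a window. Lemma 3 thus yields a derivation that adds $p(e(v_0,v_{k+1}))$ to the store and consumes only packets that involve a persistent edge between distinct values. There is such a derivation for every ordering of the $k+2$ values.

Let $H$ consist of all persistent edges between distinct ones of these values, and let $\Gamma$ also contain the corresponding linear edges. A full goal for the complete graph has $\Gamma$ in its answer. By Lemma 4, the encoding does not terminate and hence is not faithful.

For general programs, the duplicates cannot always be removed one by one, and the gain may have negative entries. We outweigh these by cloning values.

Two atoms have the same *shape* if a permutation of $\mathbb D$ maps one to the other. There are finitely many shapes. The *width* $w(t)$ of a shape $t$ is the number of distinct values in its atoms. A shape is *light* if Definition 2.2 holds for the atoms of that shape, and *heavy* otherwise. Atoms and persistent facts are called light or heavy according to their shape. For a vector $\Delta$, let $\Delta(t)$ be the sum of its entries at atoms of shape $t$.

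**Lemma 5 (Gain).** For every heavy shape $s$ there are window systems, indexed by $N>r$, with the following properties:

(a) Every packet over $S$ that involves no heavy persistent fact is over a window.

(b) The gain $\Delta$ is zero at every light atom.

(c) As $N\to\infty$, we have $\Delta(s)\ge(1-o(1))N^{w(s)}$, and $\Delta(t)\ge-o(N^{w(t)})$ for every shape $t$.

Summing over all heavy shapes and all permutations of the values gives the main result. It assumes no symmetry of $\mathcal Q$, which may, for instance, compare values or compute with them.

**Theorem 1 (Necessity).** *A Datalog program that has a faithful encoding is bounded.*

## 4 Elimination of Priorities via Source-To-Source Transformation

In this section, we give the transformations that match Theorem 1. All of them use $[\![x]\!]=l(x)$. Below, $a$ ranges over the most general atoms of the predicates of $\mathcal P$, and the *contraction rules* are
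$$p(a)\setminus p(a)\Leftrightarrow\top.$$

**Definition 4.1 (Set-based Program).** A Datalog program is *set-based* if the persistent part of its answer depends only on the set of atoms in the goal.

Any Datalog program becomes set-based when the rule $a\Rightarrow a$ is added for every input predicate. Its persistent answer is then the least model.

Let $\mathcal P$ be set-based and bounded with bound $b$. Fix $rb$ values and regard them as rule variables. The transformed program consists of the contraction rules and the rules
$$l(U)\Longrightarrow p(\Pi(U))\tag{3}$$
for all non-empty sets $U$ of at most $b$ input atoms over these values. This encoding is faithful, which gives the following characterization.

**Theorem 2 (Characterization).** *A set-based Datalog program has a faithful encoding if and only if it is bounded. It is undecidable whether a given set-based Datalog program has one.*

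We now turn to arbitrary Datalog programs. A *tagged variant* $H'\Rightarrow B'$ of a rule is obtained as follows. Split the head into a linear part and some disjoint groups, unify the atoms within each group if possible, and keep one atom per group. Tag the linear part with $l$ and the group representatives with $p$. The body $B'$ is the instantiated body. This construction is taken from the transformation of Betz et al. (2010).

We form three programs from the tagged variants.

1. $\mathcal Q_1$ is their transformation, with its two lower priority levels merged. It uses a third tag $c$:
$$2::H'\Rightarrow c(B'),\qquad1::p(a)\setminus c(a)\Leftrightarrow\top,\qquad2::c(a)\Leftrightarrow p(a).$$
2. $\mathcal Q_2$ consists of the rules $H'\Rightarrow p(B')$ and the contraction rules.
3. $\mathcal Q_3$ supplies each rule instance with a finite amount of fuel. Let $v$ bound the number of variables in a rule. From $l(a)$ it propagates $\mathit{dom}_0$ and all $\mathit{dom}_j(X)$, where $1\le j\le v$ and $X$ is an argument of $a$. It contains the contraction rules and, for each tagged variant $u$ with variables $\bar X=X_1,\dots,X_m$, the rules
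$$\mathit{dom}_0,\mathit{dom}_1(X_1),\dots,\mathit{dom}_m(X_m)\Rightarrow\mathit{fuel}_u(\bar X),\qquad H'\setminus\mathit{fuel}_u(\bar X)\Leftrightarrow p(B').$$

These programs show that any two of termination, exact answers and freedom from priorities can be had together.

**Theorem 3 (Tightness).** *For every Datalog program:*

1. *$\mathcal Q_1$ satisfies (T) and (A) in $\omega_p$.*
2. *$\mathcal Q_2$ satisfies (A) in $\omega_t$, and every goal can reach a final state.*
3. *$\mathcal Q_3$ satisfies (T) in $\omega_t$, and it satisfies (A) if the $\mathit{dom}$ and $\mathit{fuel}$ constraints in final states are ignored.*

## 5 Discussion

### 5.1 Answers up to Contraction

Condition (A) counts a duplicate persistent fact as a leftover. Since $\omega_!$ identifies such duplicates, one may prefer a weaker condition **(A′)**, in which the store need only equal $F(G)$ after duplicate persistent facts have been deleted. Theorem 1 does not hold for (A′), because duplicates can serve as fuel.

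**Example 5.1.** The program with the rules $q(X)\Rightarrow q(X)$, $e(X,Y)\Rightarrow e(X,Y)$ and $q(X),e(X,Y)\Rightarrow q(Y)$ is unbounded. The following encoding satisfies (T) and (A′):
$$\begin{aligned}q(l,X)&\Rightarrow q(p,X)\\ e(l,X,Y)&\Rightarrow e(p,X,Y),\ e(p,X,Y)\\ q(p,X),\ e(p,X,Y)\setminus e(p,X,Y)&\Leftrightarrow q(p,Y).\end{aligned}$$
The last rule consumes a finite supply. If a final state contains $q(p,X)$, then each persistent edge leaving $X$ has only one copy left, so the rule has fired for that edge.

Even under (A′), however, priorities cannot be eliminated from $\omega_!$ as a whole. Consider the following program with the input predicate $\mathit{in}$:
$$\mathit{in}(X,Y)\Rightarrow e(X,Y),\qquad e(X,Y)\setminus\mathit{in}(X,Y)\Leftrightarrow\top,\qquad e(X,Y),e(Y,Z)\Rightarrow e(X,Z).\tag{4}$$
It is range-restricted and non-pathological, so the transformation of Betz et al. (2010) applies to it. It terminates in $\omega_!$ with an empty linear store and with the transitive hull of the input as its persistent store.

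**Theorem 4 (Answers up to Contraction).** *Let the values be variables. Program (4) has no encoding that satisfies (T) and (A′) and whose goal translation commutes with renaming of variables.*

### 5.2 Related Work

The closest result is that of Gabbrielli et al. (2013), who show that CHR with static priorities has no acceptable encoding into $\omega_t$. Acceptable encodings translate goals compositionally and preserve answers. Di Giusto et al. (2012) use them to separate CHR dialects by the number of heads. Definition 3.1 follows this line of work, and we likewise exploit that a rule sees only boundedly many constraints at once. By Theorem 3(2), however, no argument about answers alone can prove Theorem 1.

Pilozzi and De Schreye (2009) prove termination of the transitivity rule on acyclic graphs, and Betz et al. (2010) note its divergence on cyclic ones. These statements concern one program, whereas Example 3.1 covers every encoding of it. Sarna-Starosta and Ramakrishnan (2007) obtain set behavior by changing the semantics. Haemmerlé (2011) uses multiplied goals, like our full goals, to relate propagation rules to their logical reading.

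Theorem 1 has the same form as the theorem of Ajtai and Gurevich (1994) that a first-order expressible Datalog query is bounded. We do not use their theorem. Lemma 4 is a self-covering argument in the manner of Karp and Miller (1969). The undecidability in Theorem 2 is inherited from Gaifman et al. (1993).

## 6 Conclusion and Future Work

We asked whether the priorities in the implementation of persistent constraints are needed. For set-based Datalog programs, a terminating encoding with exact answers can do without them precisely when the program is bounded. For all other Datalog programs boundedness remains necessary, which rules out the transitive hull.

Three questions remain open. First, Lemma 2 uses goals with repeated atoms, and we do not know whether Theorem 1 holds when faithfulness is required only for duplicate-free goals. Second, we have not classified the bounded programs that are not set-based. Third, under (A′) we have both a positive and a negative example, but no criterion. In particular, the one-rule program of Example 1.1 is not settled under (A′).

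## Appendix A Proofs

### A.1 Proof of Lemma 1

(a) Replay the derivation with $C$, $Y$ and the tokens that mention $C$ added. Consider a propagation step that matches in the resulting store. If it uses only facts of $A'$, its token is recorded because $[A';X']$ is a configuration. If it uses no newly introduced fact, its token was recorded at the start. In the remaining case it uses a new fact and a fact of $C$, and its token is not recorded, since the replay did not touch $C$. Firing exactly these steps makes $Z$ pending.

(b) Replay the two derivations in turn. Then fire all propagation steps that use facts of both stores.

(c) By (T), $\sigma$ reaches a final state. By (A), it has store $F(G)$ and built-in store $\top$. As it is final, nothing is pending and all matching propagation steps are recorded. ∎

### A.2 Proof of Lemma 2

Fix $U$. All packets in this proof are over $U$. Call a packet *soft* if it involves a persistent fact. Consider pairs $(d,X)$, where $d$ is a multiset of atoms from $\Pi(U)$ and $X$ is a multiset of packets. Such a pair is *spare* for a $U$-full goal $G$ if
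$$G\leadsto[F(G)+p(d);X].$$
In that case, Lemma 1(c) gives
$$[F(G)+p(d);X]\rightarrowtail^*[F(G);\emptyset].\tag{5}$$
Let $\mathcal S$ be the set of pairs that are spare for all $U$-full goals with sufficiently large multiplicities. It suffices to show that $\mathcal S$ contains $(\emptyset,\operatorname{pk}(V))$ for every packet and $(d,\emptyset)$ for every $U$-combination $d$. Put $G_0=hU$.

*Step 1: If $\operatorname{pk}(V)$ is soft, then $(\emptyset,\operatorname{pk}(V))$ is spare for every $U$-full $G\ge(k+1)G_0$.*

Write $V=\{g,g_2,\dots,g_j\}$ with $g$ persistent. Split off $j+1$ copies of $G_0$ from $G$. Run each to its own final state, fire no rule across copies, and leave the rest of the goal pending. Call the resulting state $\sigma$.

The first two copies together form a state reachable from $2G_0$. Hence some derivation $\delta$ leads from that state to $[F(2G_0);\emptyset]$. It starts with two copies of $g$ and ends with one, so it deletes at least one of the original two. Let the set $I$ consist of such a deleted copy and of facts $g_2,\dots,g_j$, one from each of the other $j-1$ final states.

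Replaying $\delta$ in $\sigma$ gives a state $\tau$, and $\tau\rightarrowtail^*[F(G);\emptyset]$ by Lemma 1(c).

Alternatively, first fire in $\sigma$ all propagation steps on exactly $I$, which makes $\operatorname{pk}(V)$ pending. Since $j\ge2$, each new token mentions a fact outside the first two copies, so $\delta$ can still be replayed. It deletes a member of $I$, after which the new tokens are discarded. We arrive at $\tau$ with $\operatorname{pk}(V)$ pending in addition. Replaying the derivation from $\tau$ now gives $[F(G);\operatorname{pk}(V)]$.

*Step 2: Let $G\ge(k+1)G_0$. If $(d,X+Y)$ is spare for $G$ and all packets in $Y$ are soft, then $(d,X)$ is spare for $G$.*

Pick a packet of $Y$. By Step 1 and (5), it can be removed using the store $F(G)$. Apply this derivation by Lemma 1(a) with $C=p(d)$. Every new packet involves a fact of $p(d)$ and is therefore soft. Add the new packets to $Y$ and repeat.

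By (T), only finitely many rounds perform a transition. A round without a transition creates no packet and shortens $Y$. So the process ends with $Y$ empty.

*Step 3: $\mathcal S$ is the set of non-negative vectors in the additive group $\Lambda$ that it generates.*

Let $(d_i,X_i)$ be spare for $G_i$, for $i=1,2$, where $G_1+G_2\ge(k+1)G_0$. By Lemma 1(b), the goal $G_1+G_2$ reaches
$$[F(G_1)+F(G_2)+p(d_1+d_2);\ X_1+X_2+\operatorname{cross}(F(G_1),F(G_2))+Y],$$
where all packets in $Y$ are soft. By Lemma 1(b) and (c),
$$[F(G_1)+F(G_2);\operatorname{cross}(F(G_1),F(G_2))]\rightarrowtail^*[F(G_1+G_2);\emptyset].$$
Apply this derivation with $C=p(d_1+d_2)$ and then use Step 2. It follows that the sum of the two pairs is spare for $G_1+G_2$.

Thus $\mathcal S$ is closed under addition. Since $(\emptyset,\emptyset)$ is spare for every $U$-full goal, it also follows that a pair which is spare for one goal belongs to $\mathcal S$.

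Next, let $(d,X)$ and $(d+d',X+X')$ be in $\mathcal S$, with $d'$ and $X'$ non-negative. Both are spare for every sufficiently large $G$. Apply (5) inside the larger configuration, with $C=p(d')$, and use Step 2. This shows $(d',X')\in\mathcal S$. Every element of $\Lambda$ is a difference of two elements of $\mathcal S$, so the claim follows.

*Step 4: $\Lambda$ contains the required pairs.*

Let $U'\subseteq U$, let $G$ be $U$-full and let $G'$ be $U'$-full. By (2), $F(G)+F(G')=F(G+G')+p(\Pi(U'))$. So Lemma 1(b) gives
$$\bigl(\Pi(U'),\ \operatorname{cross}(F(G),F(G'))\bigr)\in\Lambda.\tag{6}$$
Take $U'=U$ and subtract the soft packets, using Step 1. For all $U$-full $G$ and $G'$, we obtain
$$\varphi(G,G'):=\bigl(\Pi(U),\ \operatorname{cross}(l(G),l(G'))\bigr)\in\Lambda.$$
The multiplicity of $\operatorname{pk}(l(V))$ in this pair is
$$\binom{G+G'}{V}-\binom{G}{V}-\binom{G'}{V},\qquad\text{where }\binom GV=\prod_{x\in U}\binom{G(x)}{V(x)}.$$
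Hence $\varphi$ is a polynomial map of degree at most $k$ in the multiplicities $z=(G,G')$. Its differences of order $k+1$ vanish, so for every unit vector $u$,
$$\varphi(z)=\sum_{j=1}^{k+1}(-1)^{j+1}\binom{k+1}{j}\,\varphi(z+ju).$$
We know that $\varphi(z)\in\Lambda$ when all coordinates of $z$ are at least $h$. Downward induction, one coordinate at a time, gives $\varphi(z)\in\Lambda$ for all $z\ge0$.

In particular, $\varphi(\emptyset,\emptyset)=(\Pi(U),\emptyset)\in\Lambda$. Let $V=V'+\{x\}$ be a multiset of atoms of $U$ with $2\le|V|\le k$. The difference $\varphi(V',\{x\})-\varphi(\emptyset,\emptyset)$ consists of one copy of $\operatorname{pk}(l(V))$ and of packets on fewer linear facts. By induction on $|V|$, we get $(\emptyset,\operatorname{pk}(l(V)))\in\Lambda$.

Together with Step 1, this covers every packet. Then (6) yields $(\Pi(U'),\emptyset)\in\Lambda$ for all $U'\subseteq U$, and so $(d,\emptyset)\in\Lambda$ for every $U$-combination $d$. By Step 3, these pairs lie in $\mathcal S$. ∎

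### A.3 Proof of Lemma 3

For each window $U$, choose a $U$-full goal $G_U$ so large that Lemma 2 applies to $d_U$ and to each of the finitely many packets over $U$. The goal $G=\sum_UG_U$ is $S$-full. By Lemma 1(b), it reaches a configuration with store $l(G)+p(\sum_U\Pi(U))$.

Remove the multisets $p(d_U)$ one after another by Lemmas 2 and 1(a). When it is the turn of $U$, the persistent part of the store is at least $R+d_U\ge\Pi(U)+d_U$. So the store contains $F(G_U)+p(d_U)$, as required.

The store is now $l(G)+p(R)$, which contains every $F(G_U)$. As long as some pending packet is over a window, remove it by Lemmas 2 and 1(a). This preserves the contents of the store but may create new packets. As in Step 2 of A.2, condition (T) forces the process to end.

All stored facts in these configurations are over $S$, and hence so are all packets. The last configuration is reachable from $G$, so Lemma 1(c) and (2) give the claimed derivation. ∎

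### A.4 Proof of Lemma 4

Put $A=\sum A_i$, $A'=\sum A_i'$ and $X=\sum X_i$. Performing the derivations in succession by Lemma 1(a) gives $[A;X]\rightarrowtail^*[A';X']$ for some $X'$. Since $A'\ge A+H$, this derivation is non-empty, and $A'$ contains a newly introduced copy of every $g\in H$.

Let $m=|X|+k$ and $C=m\Gamma$. From any configuration of the form $[A+C+J;X+Y]$, Lemma 1(a) leads to
$$[A'+C+J;\ X'+Y+Z].$$
Each packet in $X$ has the form $\operatorname{pk}(\{g\}+V)$ with $g\in H$ and $1\le|V|<m$. Because $\binom mj\ge m$ for $1\le j<m$, the store $C$ contains at least $m$ different sets of identified facts with contents $V$. Each of them, together with the new copy of $g$, contributes this packet to $Z$. Therefore $Z\ge X$.

The new configuration is again of the form $[A+C+J;X+Y]$, so the derivation can be repeated forever.

It remains to reach one such configuration. Merge $n$ copies of the goal whose configuration contains $\Gamma$. The result has at least $n$ copies of each fact of $\Gamma$. It also has at least $\lfloor n/k\rfloor$ copies of each packet on facts of $\Gamma$, as one sees by taking the facts from different copies. A sufficiently large $n$ suffices. ∎

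### A.5 Proof of Lemma 5

Let $b\ge1$ be a common bound for all light shapes. Let $\gamma\ge1$ bound the number of atoms over $r^2$ values, and put $K=k\gamma^2b$. As $s$ is heavy, there are a finite set $S_1$ of input atoms and an atom $f\in\Pi(S_1)$ of shape $s$ such that
$$f\notin\Pi(U)\quad\text{for all }U\subseteq S_1\text{ with }|U|\le\gamma K.\tag{7}$$

*Cloning.* Let $D$ be the set of values of $S_1$, and let $Y\subseteq D$ be the set of values of $f$. Choose a set $\hat D$ of values and a map $\pi:\hat D\to D$ whose fibres have $N$ elements over $Y$ and $r+1$ elements elsewhere. Put $\hat Y=\pi^{-1}(Y)$.

For $U\subseteq S_1$, let $\hat U$ be the set of atoms over $\hat D$ that $\pi$ maps into $U$, and write $\hat\Pi(U)=\Pi(\hat U)$. A light atom follows from at most $b$ input atoms, and we can take their images under $\pi$. Hence:
$$\text{each light atom of }\hat\Pi(U)\text{ lies in }\hat\Pi(T)\text{ for some }T\subseteq U\text{ with }|T|\le b.\tag{8}$$

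*Slices.* For $E\subseteq\hat D$ and a multiset $M$, let the *slice* $M|_E$ consist of the atoms of $M$ whose set of values is exactly $E$. We claim that every slice $\hat\Pi(U)|_E$ is a $\hat U$-combination.

For $J\subseteq\hat D$ with $|J|\le r$, let $\hat U_J$ be the set of atoms of $\hat U$ that avoid $J$. Every fibre has more than $r$ elements. So some map sends each element of $J$ to an element of its fibre outside $J$ and fixes all other values. This map sends $\hat U$ into $\hat U_J$. By (1), and since rules introduce no new values, $\Pi(\hat U_J)$ is exactly the set of atoms of $\hat\Pi(U)$ that avoid $J$.

For $|E|\le r$, inclusion–exclusion now gives
$$\sum_{J\subseteq E}(-1)^{|J|}\,\Pi(\hat U_J)=\sum_{E'\supseteq E}\hat\Pi(U)|_{E'}.$$
Slices with $|E'|>r$ are empty, so the claim follows by downward induction on $|E|$.

*Windows.* Each $\hat\Pi(U)$ is invariant under the permutations of $\hat D$ that preserve fibres. Under these, the atoms over $\hat Y$ fall into at most $\gamma$ orbits, since every orbit has a representative over $r$ fixed elements of each of at most $r$ fibres.

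For each orbit that lies in some $\hat\Pi(U)$ with $|U|\le K$, choose one such $U$. Let $U^*$ be the union of the chosen sets. Then $|U^*|\le\gamma K$, and $\hat\Pi(U^*)$ contains every atom over $\hat Y$ that lies in some $\hat\Pi(U)$ with $|U|\le K$.

Let $\mathcal V$ consist of $U^*$ and all subsets of $S_1$ of size at most $K$. Our window system has $S=\hat S_1$ and the windows $\hat U$ for $U\in\mathcal V$. By (8), a packet over $S$ that involves no heavy persistent fact is over some $\hat U$ with $|U|\le kb\le K$. This proves (a).

*Duplicates.* For each $E\subseteq\hat D$ with $|E|\le r$, we choose a set $W_E\in\mathcal V$ and, for every other $U\in\mathcal V$, a subset $T_{U,E}\subseteq U$, such that:

1. $\hat\Pi(T_{U,E})|_E\subseteq\hat\Pi(W_E)|_E$.
2. $\hat\Pi(T_{U,E})$ contains all light atoms of $\hat\Pi(U)|_E$.
3. $\hat\Pi(W_E)$ contains all light atoms of $\Pi(S)|_E$.

If $E\subseteq\hat Y$, take $W_E=U^*$ and $T_{U,E}=U$. The three conditions hold by the choice of $U^*$ and by (8).

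Otherwise, note that at most $\gamma$ atoms have value set $E$. By (8), we can satisfy condition 2 with $|T_{U,E}|\le\gamma b$. For each atom with value set $E$ that lies in some $\hat\Pi(T)$ with $|T|\le\gamma b$, choose one such $T$, and let $W_E$ be the union of these sets. Then $|W_E|\le\gamma^2b\le K$, and conditions 1 and 3 hold.

Define
$$d_{\hat U}=\sum_{E:\ W_E\ne U}\hat\Pi(T_{U,E})|_E.$$
By the claim on slices, this is a $\hat U$-combination. The multiset $R$ of Definition 3.3 has the slices
$$R|_E=\hat\Pi(W_E)|_E+\sum_{U\ne W_E}\bigl(\hat\Pi(U)\setminus\hat\Pi(T_{U,E})\bigr)|_E.$$
By condition 1, $R\ge\hat\Pi(U)$ for all $U\in\mathcal V$, so we have a window system. By conditions 2 and 3, $R$ contains each light atom of $\Pi(S)$ exactly once. It contains no atom outside $\Pi(S)$. This proves (b).

*Counting.* On atoms over $\hat Y$, the multiset $R$ coincides with the set $\hat\Pi(U^*)$. So $\Delta\ge0$ on these atoms.

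Choosing one element of each fibre gives an injective map $\iota:D\to\hat D$ with $\iota(S_1)\subseteq S$. By (1), $\iota(f)\in\Pi(S)$. We obtain $N^{w(s)}$ distinct atoms of shape $s$ over $\hat Y$ in this way. None lies in $\hat\Pi(U^*)$, since applying $\pi$ would contradict (7). So $\Delta$ is 1 at each of them.

Every entry of $\Delta$ is at least $-|\mathcal V|\ge-2^{|S_1|}$, which is independent of $N$. Furthermore, $|\hat D\setminus\hat Y|$ is constant and $|\hat D|=O(N)$. Hence the number of atoms of shape $t$ over $\hat D$ with a value outside $\hat Y$ is $O(N^{w(t)-1})$, and it is zero if $w(t)=0$. This proves (c). ∎

### A.6 Proof of Theorem 1

Suppose that $\mathcal P$ is unbounded and has a faithful encoding. Since there are finitely many shapes, at least one is heavy. For each heavy shape $s$, take the window system of Lemma 5 with gain $\Delta_s$, using the same $N$ throughout. By Lemma 5(c), we can choose $N$ so large that
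$$\sum_s\Delta_s(t)>0\quad\text{for every heavy shape }t.$$

Let $D_0$ be a finite set containing all values of these systems, and let $S_0$ be the set of all input atoms over $D_0$. By (1), the image of a window system under a permutation $\rho$ of $D_0$ is a window system, and its gain is the image of the original gain. Property (a) of Lemma 5 is preserved as well.

Apply Lemma 3 to every such image. We obtain finitely many derivations $[A_i;X_i]\rightarrowtail^*[A_i';\emptyset]$ whose stores and packets are over $S_0$. Every packet in $X_i$ involves a heavy persistent fact, and
$$\sum_i(A_i'-A_i)=p\Bigl(\sum_s\sum_\rho\rho(\Delta_s)\Bigr).$$

Let $g$ be an atom of shape $t$ over $D_0$. The entry of the double sum at $g$ is $n_g\sum_s\Delta_s(t)$, where $n_g\ge1$ is the number of permutations that fix $g$. This is a positive integer if $g$ is heavy, and zero if $g$ is light.

Let $\Gamma$ be the set of facts over $S_0$, and let $H$ be the set of its heavy persistent facts. The set $H$ is non-empty, and the answer to the goal $hS_0$ contains $\Gamma$. So Lemma 4 yields an infinite derivation, contradicting (T). ∎

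### A.7 Proof of Theorem 2

Necessity is Theorem 1. For sufficiency, let $S$ be the set of atoms of a goal $G$. As $\mathcal P$ is set-based, $F(G)=l(G)+p(\Pi(S))$.

No rule of the transformed program creates or deletes a linear fact. So the rules (3) fire only finitely often, and then so do the contraction rules. This proves (T).

By (1), every instance of (3) that fires produces only atoms of $\Pi(S)$. Conversely, each atom of $\Pi(S)$ follows from at most $b$ distinct atoms of $S$, and these match the head of a rule (3) that produces it. That step has fired before any final state is reached, and the contraction rules leave exactly one copy. This proves (A).

Gaifman et al. (1993) prove that it is undecidable whether a given Datalog program is bounded. Such a program can be brought into the form of Definition 2.1 without affecting boundedness. Constants are moved into predicate names. Then each rule is guarded by a fresh nullary extensional atom and by a fresh unary extensional predicate on each of its variables.

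Take the extensional predicates as input predicates and add $a\Rightarrow a$ for each of them. The result is set-based, and it is bounded if and only if the original program is. ∎

### A.8 Proof of Theorem 3

Let $F(G)=l(G)+p(P)$. A rule instance matches in $\langle G;P'\rangle$ exactly if some instance of a tagged variant of that rule, with the same body, matches in $l(G)+p(P')$. Duplicates of persistent facts enable no further bodies.

By induction, all three programs therefore create only persistent facts from $p(P)$. None of them deletes a linear fact or the last copy of a persistent fact. To identify the persistent atoms of a final store with $P$, it thus suffices to show that they include the body of every matching variant instance.

1. In $\mathcal Q_1$, the priorities ensure that $p(a)$ is created only when it is absent. So there are only finitely many propagation steps, and every other rule application deletes one of the $c$-constraints that they produce. In a final state, every matching variant instance has fired. Each resulting $c(a)$ has become $p(a)$ or has been deleted in the presence of $p(a)$.

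2. A final store of $\mathcal Q_2$ has no duplicate persistent facts, and every matching variant instance has fired. To reach a final state, introduce each new persistent fact at once and delete the new copy if it is a duplicate. Only finitely many identified facts then take part in propagation steps.

3. In $\mathcal Q_3$, the linear facts produce finitely many $\mathit{dom}$ constraints, and these produce finitely many $\mathit{fuel}$ constraints. Creating persistent facts consumes fuel, so (T) holds. Before a final state is reached, every variant instance over the values of $G$ has received fuel. If its head is present in the final store, none of its fuel is left, so it has fired. The contraction rules have removed all duplicate persistent facts. ∎

### A.9 Proof of Theorem 4

Suppose that such an encoding exists. Derivations of a CHR program are invariant under renaming of variables, and so is the goal translation by assumption. Hence there is a number $m\ge1$ such that, for all distinct variables $v$ and $v'$,
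$$\mathit{in}(v,v')\leadsto[\,m\cdot p(e(v,v'));\ \emptyset\,].$$

Let $n=2m$, and take distinct variables $v_0,\dots,v_n$. Let $\Gamma=H$ be the set of all facts $p(e(v_i,v_j))$ with $i\ne j$. By Lemma 1(b), some goal reaches a configuration that contains $\Gamma$.

By the same lemma, the goal $\mathit{in}(v_0,v_1),\dots,\mathit{in}(v_{n-1},v_n)$ reaches a configuration $[A;X]$ with $|A|=mn$. Its store and packets use only facts of $H$. By (T) and (A′), there is a derivation $[A;X]\rightarrowtail^*[A';\emptyset]$, where $A'$ consists of facts of $H$ and
$$|A'|\ge\frac{n(n+1)}2>mn.$$

Take the images of this derivation under all permutations of $v_0,\dots,v_n$. In their sum, the multiplicity of every fact of $H$ increases by $(n-1)!\,(|A'|-|A|)\ge1$. Lemma 4 yields an infinite derivation, contradicting (T). ∎
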